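# Thermal Volume Law States in Deep Networks: Spin Chains at Any Nonzero Temperature and Lattices at High Temperature

Claude

*Autonomous unpublished manuscript*

Deep networks can carry volume law entanglement, and this has raised the hope that they can describe highly excited quantum matter. A thermalized wave-function must do more, since its extensive subsystems must also be in thermal equilibrium. In this paper, we prove that overlapping convolutional networks of polynomial size represent such wave-functions for every translation invariant, finite range spin-1/2 Hamiltonian. This holds at any nonzero temperature in one dimension, and above a size independent temperature in any dimension. The represented state has bounded energy variance and can be sampled efficiently. It matches a thermal energy shell in trace norm on every subset of spins whose thermal entropy is below that of its complement by a fixed extensive margin. Its entanglement therefore follows the finite temperature Page curve outside an arbitrarily narrow window around the peak. In contrast, contracting any tensor network that approximates this state and reads each spin once requires exponentially large tensors, whatever its geometry. Re-use of information thus gives an exponential advantage for thermal states of generic interacting systems.

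**Introduction.–** Neural network wave-functions [1] are not bound by the area law. Restricted Boltzmann Machines can be volume law entangled [2]. Levine, Sharir, Cohen and Shashua [3] established volume law scaling for overlapping convolutional networks, and traced it to the re-use of information, which a Tensor Network (TN) can imitate by duplicating its inputs. They proposed high energy states of generic clean systems as an application. Later work showed that deep networks simulate efficiently contractible TNs [4], and gave exact networks for special highly entangled states [5]. However, numerical studies of generic highly entangled targets have reported exponential cost [6, 7].

The volume law of a hot system has a specific form. A typical state in an energy shell is thermal on large subsystems [8], and its entanglement follows a Page curve [9, 10]. Such thermal pure states are obtained by applying a function of the Hamiltonian to a random vector [11]. The random vector can be given a short description [12], but each amplitude remains a sum of exponentially many terms with random signs. At infinite temperature, pseudorandom phases suffice [13]. At finite temperature, random phases erase the off-diagonal correlations that a thermal state must have.

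Known tractable constructions keep only some of these features. Methods based on a Matrix Product State (MPS) reproduce local observables [14, 15] or achieve small energy variance [16], but at polynomial cost their entanglement across a cut is logarithmic. Closest to our work are the antipodal pair states of Chiba and Yoneta [17]. For Hamiltonians with an antiunitary symmetry, these give locally thermal volume law states, which become area law states when the lattice is folded in two. They are accordingly not thermal on extensive regions that respect the fold.

We show that a single compact network can be thermal on all subsystems below the Page point, up to a small margin and regardless of their shape. In one dimension (1D) we superpose many random foldings of the chain, which requires reading each spin many times. In higher dimensions we use an error correcting code to collapse the exponential sum to one term. Finally, we prove that no efficiently contractible TN without duplicated inputs approximates the resulting states.

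**Thermal wave-functions and deep learning architectures.–** Consider $N=\ell^d$ qubits in a $d$-dimensional box. The Hamiltonian $H$ is the sum of all translates, inside the box, of a fixed finite range term $h$ with $\|h\|\le1$. Fix a real inverse temperature $\beta$ and let $\rho^\beta=e^{-\beta H}/Z_\beta$. Subscripts denote reduced states, and $S_X$ is the entropy of $\rho^\beta_X$. We write $s$ for the limiting entropy density, which is positive in both regimes treated below.

For a fixed width $\Delta>0$, we define the energy shell ensemble

$$\rho=V^2/Z,\qquad V=e^{-\beta H/2}\,\mathrm{sinc}^2\big((H-E)/\Delta\big),\qquad Z=\mathrm{tr}\,V^2, \tag{1}$$

where $\mathrm{sinc}\,u=\sin u/u$. We fix the center $E$, within $O(\sqrt N)$ of the thermal energy, so that

$$\mathrm{tr}\,\rho(H-E)^2\le\Delta^2,\qquad Z\ge Z_\beta/N. \tag{2}$$

The supplementary material shows that this is possible.

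Let $0<\delta<s/4$, and let $a\ge2$ be an integer. We call a unit vector $\psi$ *$(\delta,a)$-thermal* if $\|(H-E)\psi\|\le3\Delta$ and

$$\|\psi_A-\rho_A\|_1\le N^{-a}\quad\text{for every partition }(A,B)\text{ with }S_A\le S_B-\delta N. \tag{3}$$

The energy spread of such a state does not grow with $N$. Eq. (3) covers all measurements on $A$, however complex, and $A$ need not be connected. It implies the Page curve

$$S(\psi_A)=\min\{S_A,S_B\}+o(N)\quad\text{whenever }|S_A-S_B|\ge\delta N. \tag{4}$$

Up to the margin, the range of Eq. (3) is the largest possible, because the two sides of a pure state have equal entropy.

Our architecture is the overlapping Convolutional Arithmetic Circuit (ConvAC) of [3, 18], with kernel size $K=3$, unit stride, zero padding and shared complex weights. A layer maps a feature map $x$ to

$$y_c(p)=\prod_{e\in\{-1,0,1\}^d}\big(W^{(e)}x(p+e)+b^{(e)}\big)_c . \tag{5}$$

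The input is the one-hot encoding of a configuration $\sigma\in\{0,1\}^N$. A global product pooling of the last layer gives the unnormalized amplitude. We call the state *sampleable* if a polynomial size randomized circuit samples $|\psi(\sigma)|^2$ within total variation distance $N^{-a}$. The degrees of all polynomials may depend on $d,h,\beta,\Delta,\delta$ and $a$.

**Thermalization of spin chains via input duplication.–** Following [3], the *dup-tensor* of a TN whose external indices are duplicated is obtained by setting all copies of each index equal. In 1D, this operation applied to an MPS is enough.

**Theorem 1** *(proof in supplementary material) Let $d=1$. Fix any $h$, any real $\beta$, any $\Delta>0$, and $\delta,a$ as above. For all large $N$, there is a sampleable $(\delta,a)$-thermal state represented by an overlapping ConvAC with $\mathrm{poly}(N)$ parameters. The state is also the dup-tensor of an MPS of polynomial length and bond dimension.*

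We purify $\rho$ with one ancilla per spin. We then cut the chain into $O(\log N)$ segments and stack them with random offsets, extending the two-fold stacking of [17]. The stacked purification still has polynomial bond dimension. Next, we project the ancillas of each column onto a random vector.

Each column contains a fair sample of $A$ and $B$. By the decoupling mechanism of [19], the side with more entropy absorbs the effect of the projection, and the state of $A$ is nearly unchanged. One stacking works for any given $A$ with high probability. A superposition of polynomially many works for all $A$ at once, and evaluating it re-reads the spins in a different order for each stacking.

**Power of deep learning for thermal states in higher dimensions.–** Stacking does not make a 2D network contractible. At high temperature a different construction applies, and its states also track the ensemble under dynamics.

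**Theorem 2** *(proof in supplementary material) For every $d$ and $h$ there is $z_0>0$ such that the following holds whenever $|\beta|/2+2/\Delta\le z_0$. Fix $\delta,a$ as above, let $N$ be large, and let $\mathcal U$ be any set of at most $\exp(N^a)$ unitaries. There is a sampleable $(\delta,a)$-thermal state $\psi$, represented by an overlapping ConvAC with $\mathrm{poly}(N)$ parameters, such that*

$$\big\|(U\psi)_A-(U\rho U^\dagger)_A\big\|_1\le N^{-a}\quad\text{for all }U\in\mathcal U\text{ and all }|A|\le0.49N. \tag{6}$$

For example, $\mathcal U$ may contain the evolution under $H$, or under a quenched Hamiltonian, at a fine grid of times up to $e^N$. It may also contain all circuits of $N^{a-1}$ gates from a finite set. We do not claim that the evolved states $U\psi$ have compact networks.

To construct $\psi$, we apply $V$ to a random superposition of product states labeled by the words of a code. At high temperature $V$ flips only a small fraction of the spins. A configuration $\sigma$ therefore receives essentially all of its amplitude from one codeword, which the network finds by decoding $\sigma$. It then uses $\sigma$ a second time to evaluate that term by a cluster expansion [20, 21]. Tilting the product states slightly away from the computational basis makes the expansion converge for every $\sigma$. The codes of Dodis and Smith [22] ensure that the redundancy needed for decoding is invisible to the tested subsystems.

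Without duplicated inputs, no choice of TN geometry reproduces these states efficiently.

**Theorem 3** *(proof in supplementary material) In the regime of theorem 1 or 2, let $\psi$ be $(\delta,a)$-thermal and let $N$ be large. Consider a TN on any graph, with one external leg per spin, whose normalized state has squared overlap at least $1/2$ with $\psi$. Then every sequence of pairwise contractions that evaluates an amplitude involves a tensor with at least $e^{sN/7}$ entries.*

**Discussion.–** Entanglement capacity is a necessary condition for representing excited matter. We have shown that, in the regimes above, deep networks meet a much stricter physical requirement. They hold states with bounded energy variance and thermal extensive subsystems, with no assumption of integrability, commutativity or absence of a sign problem. The separation from TNs needs no complexity assumption. Moreover, if an eigenstate agrees with the ensemble on a subsystem covered by Eq. (3), then it agrees there with our network as well.

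Our states are not exact eigenstates, and we have not addressed training. The threshold $z_0$ is small. The polynomials are far larger than the $O(\sqrt N)$ parameter count of [3], and the final compilation into a ConvAC is a generic one. Reducing these costs and reaching low temperatures in 2D remain open. The proofs suggest two concrete architectures to try: sums over several orderings of the input, and a decoding stage followed by a local network that sees both the input and its decoded version.

---

[1] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[2] D.-L. Deng, X. Li, and S. Das Sarma, Phys. Rev. X **7**, 021021 (2017).

[3] Y. Levine, O. Sharir, N. Cohen, and A. Shashua, "Bridging many-body quantum physics and deep learning via tensor networks," arXiv:1803.09780; Phys. Rev. Lett. **122**, 065301 (2019).

[4] O. Sharir, A. Shashua, and G. Carleo, Phys. Rev. B **106**, 205136 (2022).

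[5] R. Zha *et al.*, "Exact neural-network representations of the Motzkin states," arXiv:2607.22522.

[6] G. Passetti *et al.*, Phys. Rev. Lett. **131**, 036502 (2023).

[7] S.-H. Lin and F. Pollmann, Phys. Status Solidi B **259**, 2100172 (2022).

[8] S. Popescu, A. J. Short, and A. Winter, Nat. Phys. **2**, 754 (2006); S. Goldstein, J. L. Lebowitz, R. Tumulka, and N. Zanghì, Phys. Rev. Lett. **96**, 050403 (2006).

[9] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[10] Y. O. Nakagawa, M. Watanabe, H. Fujita, and S. Sugiura, Nat. Commun. **9**, 1635 (2018).

[11] S. Sugiura and A. Shimizu, Phys. Rev. Lett. **108**, 240401 (2012); **111**, 010401 (2013).

[12] L. Coopmans, Y. Kikuchi, and M. Benedetti, PRX Quantum **4**, 010305 (2023).

[13] Z. Ji, Y.-K. Liu, and F. Song, "Pseudorandom quantum states," CRYPTO (2018).

[14] S. R. White, Phys. Rev. Lett. **102**, 190601 (2009).

[15] S. Garnerone, Phys. Rev. B **88**, 165140 (2013); A. Iwaki, A. Shimizu, and C. Hotta, Phys. Rev. Research **3**, L022015 (2021).

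[16] M. C. Bañuls, D. A. Huse, and J. I. Cirac, Phys. Rev. B **101**, 144305 (2020); K. S. Rai, J. I. Cirac, and Á. M. Alhambra, Quantum **8**, 1401 (2024).

[17] Y. Chiba and Y. Yoneta, Phys. Rev. Lett. **133**, 170404 (2024); Y. Yoneta, arXiv:2407.14454.

[18] O. Sharir and A. Shashua, "On the expressive power of overlapping architectures of deep learning," ICLR (2018).

[19] M. Horodecki, J. Oppenheim, and A. Winter, Commun. Math. Phys. **269**, 107 (2007).

[20] R. Kotecký and D. Preiss, Commun. Math. Phys. **103**, 491 (1986).

[21] R. L. Mann and R. M. Minko, "Algorithmic cluster expansions for quantum problems," arXiv:2306.08974.

[22] Y. Dodis and A. Smith, "Correcting errors without leaking partial information," STOC (2005).

[23] H. Araki, Commun. Math. Phys. **14**, 120 (1969).

[24] A. Bluhm, Á. Capel, and A. Pérez-Hernández, Quantum **6**, 650 (2022).

[25] M. Kliesch *et al.*, Phys. Rev. X **4**, 031019 (2014).

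[26] E. Tang, "A quantum-inspired classical algorithm for recommendation systems," STOC (2019).

[27] F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).

[28] N. D. Elkies *et al.*, "Curves of every genus with many points, II," Duke Math. J. **122**, 399 (2004).

[29] A. N. Skorobogatov and S. G. Vlăduţ, IEEE Trans. Inf. Theory **36**, 1051 (1990).

## SUPPLEMENTARY MATERIAL

We work throughout in the regime of theorem 1 or 2, with $N$ large. The constant $C$ may change between occurrences, and depends only on $d,h,\beta,\Delta$. A quantity is *negligible* if it decays faster than every power of $N$, uniformly in the subsets and unitaries involved. We decrease $z_0$ finitely many times, always independently of $\delta$ and $a$, and take it small enough that $|\beta|\le10^{-3}$ in theorem 2.

### A. Thermal Estimates

We use exponential clustering of $\rho^\beta$. If $O$ has support of bounded size and $O'$ is supported at distance $R$ from it, their covariance is $O(\|O\|\|O'\|e^{-R/\xi})$ for a constant $\xi$, uniformly in $N$. This holds in 1D at every $\beta$ when $O'$ lies to one side of $O$ [23, 24], and in any dimension for small $|\beta|$ [25]. In particular, $H$ has variance at most $CN$ in $\rho^\beta$.

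The entropy density is positive. In 1D it is analytic in $\beta$ [23], nonnegative, nonincreasing in $|\beta|$ and equal to $\log2$ at $\beta=0$, so it cannot vanish. At high temperature, $\|H\|\le N$ gives $s\ge\log2-2|\beta|$.

To obtain Eq. (2), draw $E$ with density $Z(E)/(\frac{2\pi}{3}\Delta Z_\beta)$. Since $\int\mathrm{sinc}^4u\,du=2\pi/3$ and $\int u^2\mathrm{sinc}^4u\,du=\pi/2$, this is the law of the energy in $\rho^\beta$ plus independent noise of variance $3\Delta^2/4$. Hence $\mathrm{tr}\,\rho(H-E)^2$ has mean $3\Delta^2/4$, and is at most $\Delta^2$ with probability at least $1/4$. With probability at least $9/10$, $E$ lies within $C\sqrt N$ of the thermal energy. The part of this window where $Z<Z_\beta/N$ has probability $O(N^{-1/2})$. A suitable $E$ therefore exists.

We record that

$$\rho\le N\rho^\beta,\qquad V=\int d\mu(t)\,e^{iEt}e^{-(\beta/2+it)H}, \tag{7}$$

where $\mu$ is the triangular probability measure on $|t|\le2/\Delta$.

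Let $\|\cdot\|_{\rm P}$ denote the sum of the absolute values of an operator's Pauli coefficients. This norm is submultiplicative and dominates the operator norm. The next claim is a form of Araki's estimate [23].

**Claim 1** *Let $H'$ be obtained by deleting $n$ terms from $H$, and let $|z|\le|\beta|/2+2/\Delta$. Then $\|e^{-zH}e^{zH'}\|_{\rm P}\le C^n$. Moreover, $\rho^\beta$ is at most $C^n$ times the Gibbs state of $H'$.*

Proof. By submultiplicativity, it suffices to bound $G(z)=e^{-z(H'+h')}e^{zH'}$ for any partial sum $H'$ and a single term $h'$. We have $G'(w)=-G(w)h'(w)$, where $h'(w)=e^{-wH'}h'e^{wH'}$. It is thus enough to bound $\|h'(w)\|_{\rm P}$ for $|w|\le|z|$.

Expand $h'(w)$ in nested commutators. A commutator of order $m$ has norm at most $C^{m+1}$, and vanishes unless each term meets the support of the earlier ones. There are at most $C^mm!$ such sequences, which suffices for small $z_0$.

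In 1D we may regard the supports as intervals. At each step at most $C$ choices enlarge their union. If $j$ steps do so, each other step has at most $C(j+1)$ choices. Using $m!\ge j!(m-j)!$, the series is bounded by $C\sum_j(C|w|)^je^{C|w|(j+1)}/j!$, which is finite for all $w$.

Finally, $e^{-\beta H}\le\|e^{-\beta H/2}e^{\beta H'/2}\|^2e^{-\beta H'}$, and the two partition functions differ by a factor of at most $e^{|\beta|n}$. □

Tile the box with blocks $j$ of fixed side $b$, truncated at the boundary. Let $\omega=\bigotimes_j\omega_j$ be the Gibbs state with all terms joining blocks deleted. For a set $X$, define the commuting observables

$$O_{X,j}=-\log\omega_{X\cap j},\qquad O_X=\sum_jO_{X,j}.$$

They satisfy $0\le O_{X,j}\le Cb^d$. For $\gamma>0$, let $P_X$ be the spectral projector onto $|O_X-S_X|\le\gamma N$.

**Claim 2** *For every $\gamma>0$ and every sufficiently large fixed $b$, $\mathrm{tr}\,\rho(1-P_X)$ is negligible, and*

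$$\mathrm{rank}\,P_X\le e^{S_X+\gamma N},\qquad\|P_X\rho_XP_X\|\le e^{-S_X+2\gamma N}. \tag{8}$$

Proof. Claim 1 gives $\rho^\beta_X\le e^{CN/b}e^{-O_X}$. Together with $\mathrm{tr}\,e^{-O_X}=1$ and Eq. (7), this proves Eq. (8). It also places the relative entropy $\mathrm{tr}\,\rho^\beta O_X-S_X$ in $[0,CN/b]$, so the mean of $O_X$ is within $\gamma N/2$ of $S_X$.

Split the blocks into $R^d$ classes by their coordinates modulo $R=\lceil N^{1/(4d)}\rceil$, and measure all $O_{X,j}$ in $\rho^\beta$. Apply clustering to each block against the later blocks of its class. This shows that the outcomes in a class are at negligible total variation distance from independent. A class has $O(N^{3/4})$ blocks, so by Hoeffding's inequality its sum deviates from its mean by $\gamma N/(2R^d)$ with negligible probability. Sum over the classes and use $\rho\le N\rho^\beta$. □

Since $\gamma$ is arbitrary, claim 2 and Fannes' inequality give $S(\rho_X)=S_X+o(N)$ uniformly in $X$. Applying Fannes' inequality to Eq. (3) then gives Eq. (4).

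### B. From a Random Vector to a Network

**Claim 3** *Every function on $\{0,1\}^N$ computed by an arithmetic circuit of polynomial size over $\mathbb C$ is computed by an overlapping ConvAC of polynomial size. The same holds if its binary digits are computed by a Boolean circuit of polynomial size.*

Proof. A factor in Eq. (5) is removed by giving it zero weights and unit bias. A layer can therefore carry channels forward, shift them by one site, and form affine combinations. Repeated shifts bring all $N$ spins into separate channels at the corner $p_0$ with minimal coordinates.

To multiply two channels at $p_0$, one layer shifts the second channel to a neighboring site, and the next layer multiplies across the window. In this way the circuit is evaluated at $p_0$, in a channel $F$.

Let $\iota$ be a channel equal to one throughout the box. By zero padding, $\prod_{i=1}^d(1-\iota(p-e_i))$ is the indicator of $p_0$. The last layer outputs $1+\mathbf 1_{p=p_0}(F-1)$, whose global product is $F(p_0)$. Boolean gates are polynomials on $\{0,1\}$, and a number is linear in its digits. □

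We call a vector $v$ *tractable* if there is a subprobability distribution $\pi$ with $|v(\sigma)|^2\le\mathrm{poly}(N)\pi(\sigma)$, such that circuits of polynomial size compute $v$ and $\pi$ and sample from $\pi$. Numbers are rounded to polynomially many digits, with negligible effect.

An MPS of polynomial bond dimension and bounded norm is tractable. Mixing the distributions and applying Cauchy–Schwarz shows that a sum of polynomially many tractable vectors is tractable. If $\|v\|\ge1/2$, rejection sampling from $\pi$ samples $|v|^2/\|v\|^2$, as in [26].

We use three elementary facts. Let $v,v'$ be random vectors on a bipartite system $XY$, each with mean density matrix $\tau$ of unit trace. Let $P=P_X\otimes P_Y$ be a product of projectors with $\mathrm{tr}\,\tau(1-P)\le\theta$.

* (F1) By Cauchy–Schwarz, $\mathbb E\|vv'^\dagger-Pvv'^\dagger P\|_1\le2\sqrt\theta$.
* (F2) An operator $T$ on the range of $P_X$ obeys $\|T\|_1^2\le\mathrm{rank}\,P_X\,\|T\|_2^2$.
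* (F3) We have $\|(vv'^\dagger)_X\|_2^2=\mathrm{tr}[(vv^\dagger)_Y(v'v'^\dagger)_Y]$ and $\mathrm{tr}\,(P\tau P)_Y^2\le\|P_Y\tau_YP_Y\|$.

A *test* is a pair $(U,A)$ of a unitary and a subset. It is *admissible* if there are projectors $P_A,P_B$ such that $\mathrm{rank}\,P_A\le2^{0.6N}$ and both

$$\mathrm{tr}\,U\rho U^\dagger(1-P_A\otimes P_B)\quad\text{and}\quad\mathrm{rank}\,P_A\,\|P_B(U\rho U^\dagger)_BP_B\|$$

are negligible.

The tests $(1,A)$ of Eq. (3) are admissible by claim 2 with $\gamma=\delta/8$, since $S_A\le S_B$ forces $S_A\le(N/2)\log2$. They include $A=\emptyset$. The tests of Eq. (6) are admissible with trivial projectors, since

$$2^{|A|}\|(U\rho U^\dagger)_B\|\le4^{|A|}\|\rho\|\le N2^{-0.02N}e^{2|\beta|N}.$$

**Claim 4** *Let $M=N^{3a+1}$. Consider at most $\exp(2N^a)$ admissible tests, including those of Eq. (3). Suppose that random vectors $\phi,\tilde\phi$ satisfy, for each test,*

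$$\mathbb E\,\phi\phi^\dagger=\rho,\qquad\mathbb E\big\|\big(U(\phi\phi^\dagger-\rho)U^\dagger\big)_A\big\|_1\le M^{-5},\qquad\mathbb E\|\phi-\tilde\phi\|^2\le M^{-3}, \tag{9}$$

*and that $\tilde\phi$ is tractable whenever $\|\tilde\phi\|\le2$. Then a ConvAC of polynomial size represents a sampleable $(\delta,a)$-thermal state that passes every test with error at most $N^{-a}$.*

Proof. Take $M$ independent copies of $(\phi,\tilde\phi)$, and multiply each pair by an independent random sign. Put $\Psi=M^{-1/2}\sum_m\phi_m$, and define $\tilde\Psi$ likewise.

Fix a test. Call $\{m\}$ bad if the error of $\phi_m$ exceeds $M^{-2}$. Call $\{m,m'\}$ bad if $\|(U\phi_m\phi_{m'}^\dagger U^\dagger)_A\|_1>M^{-2}$. By independence, admissibility and (F1)–(F3), this last norm has negligible mean. Thus each of the at most $M^2$ singletons and pairs is bad with probability at most $M^{-3}$.

Disjoint sets are bad independently. The probability of $J=N^a$ disjoint bad sets is therefore at most $M^{-J}$. By a union bound, with probability $1-o(1)$ every test has an exceptional set of at most $2J$ indices that meets all of its bad sets.

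With probability at least $1-1/M$, the test $(1,\emptyset)$ has no bad sets. The Gram matrix of the $\phi_m$ is then within $M^{-2}$ of the identity in every entry. For each test, the exceptional indices then contribute a vector of norm $O(\sqrt{J/M})$ to $\Psi$, and the remaining vector has error at most $(2J+2)/M$. So $\Psi$ passes all tests with error $O(N^{-a-1/2})$. In particular, $\|\Psi\|=1+O(N^{-a-1/2})$.

The random signs and Eq. (2) give $\mathbb E\|(H-E)\Psi\|^2\le\Delta^2$. Hence $\|(H-E)\Psi\|\le2\Delta$ with probability at least $3/4$. Also, $\sum_m\|\phi_m-\tilde\phi_m\|^2\le1/M$ with probability at least $1-1/M$.

Fix an outcome with all these properties. Every $\tilde\phi_m$ is tractable, and $\|\Psi-\tilde\Psi\|\le M^{-1/2}$. Since $\|H-E\|=O(N)$, the state $\tilde\Psi/\|\tilde\Psi\|$ satisfies the required bounds. It is sampleable, and claim 3 gives the network. □

### C. Spin Chains at Any Nonzero Temperature

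Proof (of theorem 1). We verify the hypotheses of claim 4.

*Purification.* Let $\Theta=Z^{-1/2}\sum_xV|x\rangle\otimes|x\rangle$, and write $X'$ for the ancillas of $X$. Suppose that $X$ is a union of at most $2k$ intervals, and let $H'$ omit the terms that cross its boundary.

By Eq. (7) and claim 1, $V$ is a combination of operators $Qe^{-zH'}$ with total absolute weight at most $C^k$, where $Q$ is a Pauli string and $\mathrm{Re}\,z=\beta/2$. Each of these is a product across the cut, and has Frobenius norm at most $C^k\sqrt{Z_\beta}$. The Schmidt coefficients $\lambda_1\ge\lambda_2\ge\dots$ of $\Theta$ between $XX'$ and the rest thus sum to at most $C^k\sqrt N$. Consequently,

$$\sum_{i>r}\lambda_i^2\le C^kN/r. \tag{10}$$

*Stacking.* Use the blocks of claim 2 with $\gamma=\delta/8$. Let $k=\lceil k_0\log N\rceil$ and $n=\lceil N/(bk)\rceil$, so that $N/n\ge bk/2$. We choose the constants $b$ and $k_0$ below, in that order.

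Append empty blocks, and divide the chain into $k$ runs of $n$ consecutive blocks. Give run $l$ an independent uniform offset $o_l\in\mathbb Z_n$. The column $G_i$ consists of block $i+o_l$ (mod $n$) of each run $l$.

Each $G_1\cup\dots\cup G_i$ is a union of at most $2k$ intervals. A state has an MPS approximation of bond dimension $r$ whose squared error is at most twice the sum of its Schmidt tails [27]. By Eq. (10), $\Theta$ is within squared distance $M^{-3}$ of an MPS $\tilde\Theta$ over the columns, with polynomial bond dimension.

Let $r_i$ be independent Haar random unit vectors on $G_i'$, whose dimensions we denote $D_i$. Define

$$\phi=\Big(\bigotimes_i\sqrt{D_i}\,\langle r_i|\Big)\Theta,$$

and define $\tilde\phi$ from $\tilde\Theta$ in the same way. The first and third conditions of Eq. (9) follow from $\mathbb E\,D_ir_ir_i^\dagger=1$. A column has dimension at most $2^{bk}=\mathrm{poly}(N)$. Hence $\tilde\phi$ is an MPS of polynomial bond dimension in some ordering of the spins.

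*Reduction to one column.* Fix $(A,B)$ as in Eq. (3). The random map $\Lambda_i(T)=D_i\langle r_i|T|r_i\rangle$ is positive, and its mean is the partial trace over $G_i'$. It therefore does not increase the expected trace norm of a Hermitian operator. Replacing the $\Lambda_i$ by partial traces one at a time gives

$$\mathbb E\|(\phi\phi^\dagger-\rho)_A\|_1\le\sum_i\epsilon_i,\qquad\epsilon_i=\mathbb E\big\|(\Lambda_i-\mathrm{tr}_{G_i'})\,\mathrm{tr}_{B\cap G_i}\Theta\Theta^\dagger\big\|_1. \tag{11}$$

Fix $i$ and the offsets, and write $G=G_i$. The vector $v=\sqrt{D_i}\langle r_i|\Theta$ lives on $XY$, where $Y=B\cap G$, and $X$ consists of $A\cap G$ and all other columns with their ancillas. Let $\tau=\mathbb E_{r_i}vv^\dagger$. We must bound $\mathbb E\|(vv^\dagger-\tau)_X\|_1$.

*Projectors.* Let $P_1$ project onto $\sum_{j\in G}O_{A,j}\le(S_A+2\gamma N)/n$. Its rank on $A\cap G$ is at most $e^{(S_A+2\gamma N)/n}$. Let $P_2$ project onto the leading Schmidt vectors of the complement of $GG'$. By Eq. (10), rank $C^kN$ suffices, after enlarging $C$, for $P_2$ to fail with probability at most $e^{-k}$. Put $P_X=P_1\otimes P_2$. Let $P_Y$ project onto $\sum_{j\in G}O_{B,j}\ge(S_B-2\gamma N)/n$.

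To bound the failure probability of $P_1$, measure all $O_{A,j}$ in $\rho$. The outcomes lie in $[0,Cb]$. Except with negligible probability, their total is within $\gamma N$ of $S_A$. As a function of the random offsets, the sum over $G$ consists of $k$ independent terms, and its mean is $1/n$ times the total. By Hoeffding's inequality, it deviates from this mean by $\gamma N/n\ge\gamma bk/2$ with probability at most $2e^{-\gamma^2k/C}$.

The same argument applies to $P_Y$. Averaged over the offsets, the failure probability of $P=P_X\otimes P_Y$ is thus at most

$$\theta=e^{-k}+4e^{-\gamma^2k/C}+\text{negligible}.$$

*Variance.* Applying claim 1 to the terms that cross the boundaries of the blocks of $G$ gives $\tau_Y=\rho_Y\le NC^k\omega_Y$. Therefore

$$\mathrm{rank}\,P_X\,\|P_Y\tau_YP_Y\|\le N^2C^ke^{-(\delta-4\gamma)N/n}\le N^2\big(Ce^{-\delta b/4}\big)^k.$$

Since $C$ does not depend on $b$, we may choose $b$ so that this is at most $N^2e^{-k}$.

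With $\tau'=P\tau P$, the Haar second moment formula reads

$$\mathbb E_{r_i}\mathrm{tr}\,(Pvv^\dagger P)_X^2=\frac{D_i}{D_i+1}\big(\mathrm{tr}\,\tau_X'^2+\mathrm{tr}\,\tau_Y'^2\big).$$

Thus $\mathbb E_{r_i}\|(Pvv^\dagger P-\tau')_X\|_2^2\le\mathrm{tr}\,\tau_Y'^2$. Facts (F1)–(F3) and Jensen's inequality give $\epsilon_i\le Ne^{-k/2}+4\sqrt\theta$. For large $k_0$, the sum in Eq. (11) is at most $M^{-5}$, and claim 4 applies.

The resulting state is a sum of $M$ MPSs, each with its own ordering. An MPS with $MN$ legs evaluates them in succession, using two extra bond states for the constant one and the running sum. Its dup-tensor is the state. □

### D. High Temperature in Any Dimension

**Claim 5** *Given $\Lambda\ge1$ and $\kappa>0$, the following holds for small enough $z_0$. Let $|z|,|z'|\le z_0$. Let $Q=\bigotimes_iQ_i$ and $Q'=\bigotimes_iQ_i'$ be nonzero products of one-qubit operators with $\|Q_i\|\|Q_i'\|_1\le\Lambda|\mathrm{tr}\,Q_iQ_i'|$. Then*

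$$F=\mathrm{tr}\big(e^{-zH}Qe^{-z'H}Q'\big)\big/\mathrm{tr}\,QQ'$$

*obeys $|\log F|\le\kappa N$. Replacing one pair $(Q_i,Q_i')$ by another allowed pair changes $\log F$ by at most $\kappa$. Moreover, $F$ can be computed to relative error $\epsilon$ in time $\mathrm{poly}(N/\epsilon)$.*

Proof. For a set $T$ of terms, let $F(T)$ be the same ratio with only those terms kept in $H$. It factorizes over the connected components of $T$. By inclusion–exclusion, $F$ is the partition function of a gas of connected sets $\Gamma$ with disjoint supports and weights $w(\Gamma)=\sum_{T\subseteq\Gamma}(-1)^{|\Gamma\setminus T|}F(T)$.

This weight collects the monomials of the double power series in which exactly the terms of $\Gamma$ occur. Hence

$$|w(\Gamma)|\le\Lambda^{|\mathrm{supp}\,\Gamma|}\big(e^{2z_0}-1\big)^{|\Gamma|}.$$

It can be computed in time $e^{O(|\Gamma|)}$, and its exponential decay rate is arbitrarily large for small $z_0$.

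For such weights on a hypergraph of bounded degree and rank, the cluster expansion of $\log F$ converges, and the clusters touching any one site have total absolute weight at most $\kappa/2$ [20]. This gives both bounds. The same conditions give a fully polynomial approximation scheme [21, theorem 3]. □

The next claim is the construction of [22], with parameters suited to our use.

**Claim 6** *There is an absolute constant $\eta\in(0,1/10)$ such that, for large $N$, there is a random linear code $\mathcal C\subseteq\mathbb F_2^N$ with the following properties. It has at least $2^{0.9N}$ words. A circuit of polynomial size corrects any $3\eta N$ errors. Every nonzero vector lies in $\mathcal C^\perp$ with probability at most $2^{-0.8N}$.*

Proof. For an absolute $c>0$, there are curves of every genus $g$ over $\mathbb F_q$ with at least $cg\log q$ rational points [28]. Fix $q=2^m$ with $m\ge10$ and $c\log q\ge200$. Put $n=\lceil N/m\rceil$ and $g=\lfloor n/100\rfloor$.

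Take the functions whose only pole is at one rational point and has order at most $5g$, and evaluate them at $n$ other rational points. By Riemann–Roch, the resulting code $\mathcal D$ has dimension $4g+1$. Its distance is at least $n-5g$. The dual $\mathcal D^\perp$ has designed distance $d^*=3g+2$. The algorithm of [29], which consists of linear algebra on precomputed matrices, decodes it from $\lfloor(d^*-g-1)/2\rfloor=g$ errors.

Multiply the coordinates of $\mathcal D^\perp$ by independent uniform nonzero scalars $\lambda_i$. Every binary linear functional has the form $\mathrm{Tr}\langle z,\cdot\rangle$, and it annihilates the new code exactly when $(\lambda_iz_i)_i\in\mathcal D$. For $z\ne0$ this requires $z$ to have weight at least $n-5g$. Its probability is thus at most $q^{4g+1}(q-1)^{-(n-5g)}\le2^{-0.85N}$.

Write the words as $mn$ bits. Keep those whose last $mn-N$ bits vanish, and delete these bits to obtain $\mathcal C$. A functional annihilating $\mathcal C$ has, among its at most $2^m$ extensions, one that annihilates the longer code. Finally, $|\mathcal C|\ge2^{N-m(4g+1)}$, and we may take $\eta=1/(400m)$. □

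Proof (of theorem 2). Take $\eta$ from claim 6, and apply claim 5 with $\Lambda=1/\eta$ and $\kappa=\eta/20$. We verify the hypotheses of claim 4 for the tests of Eqs. (3) and (6).

*A tilted basis.* Let $|\bar x\rangle$, for $x\in\{0,1\}^N$, be an orthonormal product basis with $|\langle\sigma_i|\bar x_i\rangle|^2$ equal to $1-\eta$ if $\sigma_i=x_i$, and to $\eta$ otherwise. For $|t|\le2/\Delta$, define

$$p(x)=\langle\bar x|\rho^\beta|\bar x\rangle,\qquad\alpha_t(\sigma,x)=\langle\sigma|e^{-(\beta/2+it)H}|\bar x\rangle,\qquad q_t(\sigma|x)=\frac{|\alpha_t(\sigma,x)|^2}{Z_\beta p(x)}.$$

Both $p$ and $q_t(\cdot|x)$ are probability distributions. Claim 5 applies to the following quantities:

* The amplitude $\alpha_t$, with $Q=1$, $z'=0$ and $Q_i'=|\bar x_i\rangle\langle\sigma_i|$.
* The marginals of $p$, with $Q=1$ and $Q_i'\in\{1,|\bar x_i\rangle\langle\bar x_i|\}$.
* The marginals of $q_t$, with $Q_i\in\{1,|\sigma_i\rangle\langle\sigma_i|\}$ and $Q_i'=|\bar x_i\rangle\langle\bar x_i|$.

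Approximating the successive conditional probabilities gives distributions $\tilde p$ and $\tilde q_t$, within a factor of two of $p$ and $q_t$, that can be sampled and evaluated efficiently. By the single site bound of claim 5, we may take each $\tilde p(x_i|x_{<i})$ within $\kappa$ of $1/2$.

Claim 5 also gives $q_t(\sigma|x)\le e^{3\kappa N}|\langle\sigma|\bar x\rangle|^2$. By Chernoff's bound, the Hamming distance satisfies

$$q_t\big(|\sigma-x|>2\eta N\,\big|\,x\big)\le e^{3\kappa N-\eta N/3}\le e^{-\eta N/6}. \tag{12}$$

*The random vector.* We convert $u\in\{0,1\}^N$ into $x=T(u,\xi)$ one bit at a time, using a random string $\xi$ of polynomial length. If $\tilde p(0|x_{<i})=1/2+\epsilon$ with $\epsilon\ge0$, we change $u_i=1$ to $0$ with probability $2\epsilon$, and otherwise copy $u_i$. The case $\epsilon<0$ is symmetric. For uniform $u$, the result has law $\tilde p$. For any fixed $u$, each bit changes with conditional probability at most $2\kappa\le\eta/2$, so

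$$\Pr\big(|x-u|>\eta N\big)\le e^{-\eta N/6}. \tag{13}$$

Choose independently a code $\mathcal C$ from claim 6, a uniform shift $y$, and two functions $u\mapsto\xi(u)$ and $u\mapsto\zeta(u)\in\{\pm1,\pm i\}$ with uniform, four-wise independent values. Random polynomials of degree at most three over a binary field provide such functions, with circuits of polynomial size. Writing $x_u=T(u,\xi(u))$, set

$$\chi_u=\frac{V|\bar x_u\rangle}{\sqrt{Z\tilde p(x_u)}},\qquad\phi=|\mathcal C|^{-1/2}\sum_{u\in\mathcal C+y}\zeta(u)\chi_u. \tag{14}$$

By Eq. (2), $\|\chi_u\|^2\le Z_\beta p(x_u)/(Z\tilde p(x_u))\le2N$. The average of $\chi_u\chi_u^\dagger$ over $\xi$ and uniform $u$ is $\rho$. Hence $\mathbb E\,\phi\phi^\dagger=\rho$.

*Thermalization.* Fix an admissible test, with $P=P_A\otimes P_B$. Put

$$\phi'=PU\phi,\quad\chi_u'=PU\chi_u,\quad\tau=PU\rho U^\dagger P,\quad\nu=|\mathcal C|^{-1}\sum_{u\in\mathcal C+y}\chi_u'\chi_u'^\dagger.$$

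The variables $\zeta(u)\overline{\zeta(u')}$, for ordered pairs $u\ne u'$, are orthonormal. By (F3),

$$\mathbb E_\zeta\|(\phi'\phi'^\dagger-\nu)_A\|_2^2=|\mathcal C|^{-2}\sum_{u\ne u'}\|(\chi_u'\chi_{u'}'^\dagger)_A\|_2^2\le\mathrm{tr}\,\nu_B^2.$$

For $X=A$ or $B$, let $f(u)=\mathbb E_\xi(\chi_u'\chi_u'^\dagger)_X$. Its Fourier coefficients satisfy $\hat f(0)=\tau_X$ and, by Parseval, $\sum_z\|\hat f(z)\|_2^2\le4N^2$.

Given $\mathcal C$ and $y$, the mean of $\nu_X$ is $\sum_{z\in\mathcal C^\perp}(-1)^{z\cdot y}\hat f(z)$. By pairwise independence of $\xi$, its conditional variance is at most $4N^2/|\mathcal C|$. Averaging over $y$ and then over $\mathcal C$, claim 6 gives

$$\mathbb E\|\nu_X-\tau_X\|_2^2\le8N^22^{-0.8N}.$$

Since $\mathbb E_\zeta\phi'\phi'^\dagger=\nu$ and $\mathbb E\,\nu=\tau$, we conclude that

$$\mathbb E\|(\phi'\phi'^\dagger-\tau)_A\|_2^2\le\mathrm{tr}\,\tau_B^2+16N^22^{-0.8N}.$$

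By admissibility and (F1)–(F3), the expected error of the test is negligible. This is the second condition of Eq. (9).

*Collapse to one term.* Let $\epsilon$ be a small inverse polynomial. Since $\|H-E\|=O(N)$, there is a probability measure $\mu'$ with polynomially many atoms in $|t|\le2/\Delta$ such that $\|\int e^{-it(H-E)}d(\mu-\mu')\|\le\epsilon$. Let $\tilde\alpha_t$ approximate $\alpha_t$ to relative error $\epsilon$. Define

$$\tilde\chi_u(\sigma)=\frac{\mathbf 1_{|\sigma-u|\le3\eta N}}{\sqrt{Z\tilde p(x_u)}}\sum_t\mu'(t)e^{iEt}\tilde\alpha_t(\sigma,x_u),$$

and define $\tilde\phi$ by Eq. (14) with $\tilde\chi_u$ in place of $\chi_u$.

Eqs. (12) and (13) give $\mathbb E\|\chi_u-\tilde\chi_u\|^2\le CN(\epsilon^2+e^{-\eta N/6})$ for every $u$. By orthonormality of the phases $\zeta(u)$, the same bound holds for $\mathbb E\|\phi-\tilde\phi\|^2$. We choose $\epsilon$ to make it at most $M^{-3}$.

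The balls of radius $3\eta N$ around the words of $\mathcal C+y$ are disjoint. To compute $\tilde\phi(\sigma)$, we decode $\sigma$ to a word $u$, return zero if there is none within this radius, and otherwise evaluate the single remaining term.

For the distribution $\pi$, draw $u$ uniformly from $\mathcal C+y$, then $t$ from $\mu'$, then $\sigma$ from $\tilde q_t(\cdot|x_u)$, and discard the result if $|\sigma-u|>3\eta N$. Decoding also computes $\pi(\sigma)$, and Cauchy–Schwarz gives $|\tilde\phi(\sigma)|^2\le16N\pi(\sigma)$. Thus $\tilde\phi$ is tractable, and claim 4 applies. □

### E. The Cost of Tensor Network Contraction

Proof (of theorem 3). Attach a basis vector to each external leg. A sequence of pairwise contractions is a binary tree whose leaves are these vectors and the tensors of the TN. To each node, assign the set $A$ of spins whose basis vectors lie below it. The amplitude is the contraction of that node's tensor, which depends only on $\sigma_A$, with a tensor that depends only on $\sigma_B$. If the node's tensor has $r$ entries, the Schmidt rank across $(A,B)$ is at most $r$.

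Let $S=sN+o(N)$ be the total thermal entropy. Descend from the root, always to the child with larger $S_A$, and stop at the first node with $S_A\le S/3$. Such a node exists, because leaves have $S_A\le\log2$. Subadditivity gives $S_A\ge S/6$ and $S_B\ge2S/3$. Thus $S_B-S_A\ge S/3\ge\delta N$, and Eq. (3) applies.

The squared overlap of $\psi$ with a unit vector of Schmidt rank $r$ is at most the sum of the $r$ largest eigenvalues of $\psi_A$. By Eq. (3) and claim 2, this sum is at most $re^{-S/6+2\gamma N}+o(1)$ for every fixed $\gamma>0$. Taking $\gamma=s/100$, a squared overlap of at least $1/2$ requires $r\ge e^{sN/7}$. □
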